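\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\seq}{\operatorname{seq}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{definition}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\title{\bf Optimal bounds for counting random landmarks on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent on the unit circle records, at each point, how many landmarks are within range. K\"ose and Liberzon deduced from this record a lower and an upper bound on the number of landmarks that reach the circle, and these bounds can differ by a factor of nearly~2. We determine how far they can be tightened when the landmarks form a homogeneous Poisson process, with unknown intensity and unknown distribution of ranges, in the limit of high intensity. We give explicit bounds that hold with probability tending to~1 and differ by a factor of at most $4/3+o(1)$, and we prove that $4/3$ is optimal, even if the agent knows its exact position. The optimal factor under any given upper limit on the ranges is found as well. With unrestricted ranges and an allowed error probability $\delta\le1/2$, the best factor is $4/3-\Theta(1/\log(1/\delta))$. Finally, we construct two mixtures of such Poisson models whose landmark numbers differ by more than 4\%, while the sequences of local counts, recorded without positions, have laws at vanishing total variation distance.
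\end{abstract}

\section{Introduction}

Consider an agent that travels once around a circle in a plane strewn with landmarks. Each landmark can be sensed inside a disk centered at it, and the radii of these disks, which we also call ranges, are unknown. The signals are anonymous, so the agent learns only how many of them are present at each point. A disk that meets the circle along an arc makes this count rise once and fall once, and so the number of such disks is known. The trouble comes from disks that contain the whole circle. Their contribution can be imitated by longer arcs. For this reason the total number $n$ of sensed landmarks is determined only up to an interval, which was found by K\"ose and Liberzon~\cite{KL}. The ratio of its endpoints can be arbitrarily close to~2.

Every value in this interval is consistent with the data, and the degrees of freedom used in~\cite{KL} as a measure of likelihood are the same for all robust explanations. That measure is motivated by the picture of landmarks thrown into the plane at random, which leads to the following questions. If the landmarks really are random, and numerous enough for laws of large numbers to apply, can $n$ be estimated with small relative error? If not, which part of the interval can be discarded? Does it matter whether the agent knows where the count changes, or only the order of the changes? We will see that homogeneous randomness reduces the factor 2 to $4/3$ and no further.

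Counting targets from anonymous local counts goes back to Baryshnikov and Ghrist~\cite{BG}. Their method needs supports with a common nonzero Euler characteristic, which excludes disks containing the circle. Our random model is the Boolean model of stochastic geometry. The usual statistical theory for it~\cite{Mol,HLPW} uses the union of the disks in a growing planar window. A one-dimensional relative is the estimation of service times in an infinite-server queue observed over a long period~\cite{Gol}. Here the observation set is one fixed closed curve, and it is the intensity that grows. We know of no earlier bound, upper or lower, on the accuracy with which $n$ can be estimated in this setting, apart from the interval of~\cite{KL}.

The work closest to our proofs concerns \emph{broken samples}, in which independent pairs are observed without their pairing. For us the pairs are the endpoints of the arcs. Bai and Hsing~\cite{BH} showed that the likelihood ratio of a broken sample can have a bounded second moment. Contiguity and Gaussian limits for such samples are developed by Harchaoui, Liu and Pal~\cite{HLP} and by Jiao, Wu and Xu~\cite{JWX}. We rely on this circle of ideas and claim no novelty for it. Our problem additionally requires us to control the overall level of the count, to find what survives when positions are discarded, and to work out which laws of arcs can be produced by disks in the plane.

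The results are organized as follows. Section~\ref{s-fields} describes the model. In Section~\ref{s-bounds} we derive new bounds on $n$ that hold asymptotically (Proposition~\ref{p-bounds}). Their ratio is at most $4/3$, and at most $4/(4-(1-1/R)^2)$ if the ranges are known not to exceed some $R>1$. Section~\ref{s-endpoints} studies the unmatched endpoints. Section~\ref{s-optimal} contains the main result: under a mild regularity condition on the ranges, neither bound can be improved to first order by any rule that is asymptotically valid for all range distributions (Proposition~\ref{p-optimal}). In particular, the two ratios above are optimal. In Section~\ref{s-error} we show that, for unrestricted ranges, allowing an error probability $\delta$ reduces $4/3$ by an amount of exact order $1/\log(1/\delta)$ (Proposition~\ref{p-delta}). In Section~\ref{s-twins} we construct two mixtures of Poisson models whose sequences of counts can be made to coincide with probability tending to~1, although their landmark numbers differ by a factor exceeding $1.04$ (Proposition~\ref{p-twins}).

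\section{Random fields of landmarks}\label{s-fields}

Given landmarks $m_i\in\R^2$ with ranges $r_i>0$, let
\[
f(x):=\#\{i:|x-m_i|\le r_i\},\qquad x\in S^1,
\]
and let $n$ be the number of disks that meet $S^1$. We identify $S^1$ with $\R/\Z$ through $e(x):=e^{2\pi ix}$. As in~\cite{KL}, the \emph{sequence representation} $\seq(f)$ is the list of values of $f$ between its discontinuities, taken up to a cyclic shift. An arrangement is robust when each boundary circle meets $S^1$ in zero or two points and no such point is shared~\cite[Proposition~3.2]{KL}. For a robust arrangement put
\[
a:=\tfrac12\,\#\{\text{discontinuities of }f\},\qquad b:=\min f .
\]
Both numbers can be read off $\seq(f)$. In this notation, the bounds of~\cite[Proposition~6.1]{KL} are
\begin{equation}\label{e-KL}
\max\{a,\max f\}\le n\le a+b .
\end{equation}

\begin{Definition}
A \emph{field} is a nonzero finite measure $\nu$ on $(0,\infty)$ with $\int r^2\,d\nu<\infty$. Its landmarks $(m_i,r_i)$ form a Poisson process on $\R^2\times(0,\infty)$ with intensity $dm\,\nu(dr)$.
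\end{Definition}

The agent knows neither the shape nor the total mass of $\nu$. A disk of radius $r$ whose center is at distance $s$ from the origin cuts an arc from $S^1$ if $|r-1|<s<r+1$, and contains $S^1$ if $s\le r-1$. Hence the number $a$ of arcs, the value $f(0)$, and the number $n_0=n-a$ of covering disks are Poisson variables with respective means
\begin{equation}\label{e-means}
\alpha:=4\pi\int r\,d\nu,\qquad \beta:=\pi\int r^2\,d\nu,\qquad \kappa:=\pi\int (r-1)_+^2\,d\nu .
\end{equation}
We write $N:=\E n=\alpha+\kappa$. The variable $n_0$ is independent of the arcs. Given $a$, the arcs are independent and have the form $[u_i,d_i]$ with $d_i=u_i+\ell_i$, where $u_i$ is uniform on $\R/\Z$ and the length $\ell_i\in(0,1)$ is independent of $u_i$. We denote the density of $\ell_i$ by $p$ and its mean by $\mu$. The arrangement is almost surely robust, and knowing $f$ amounts to knowing $f(0)$ and the two unordered sets $U:=\{u_i\}$ and $D:=\{d_i\}$.

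\begin{Lemma}\label{l-lengths}
The following statements hold.
\begin{itemize}
\item[(i)] For every field, $\beta=\kappa+\alpha\mu$, $\mu\le 1/2$, and $p\le2$ on $(1/2,1)$.
\item[(ii)] If $\nu$ is an atom at $r>1$, then $p$ is bounded. If $r\ge2$, then $p\le5$.
\item[(iii)] If $\nu(dr)=r\,w(r)\,dr$, then, with $\theta=\pi\ell$,
\[
\alpha\,p(\ell)=2\pi^2\sin\theta\int_0^\infty s^2\,w\big(\sqrt{1+s^2-2s\cos\theta}\,\big)\,ds .
\]
In particular, if $w$ is a multiple of the indicator of $(0,\eps)$ and $\eps\le1/2$, then $p\le22/\eps$.
\end{itemize}
\end{Lemma}

\textbf{Proof.} The half-angle $\theta=\pi\ell$ of an arc satisfies $r^2=1+s^2-2s\cos\theta$, and $s$ has intensity $2\pi s\,ds$. For an atom at $r>1$ we get $s=\cos\theta+q$ with $q:=\sqrt{r^2-\sin^2\theta}$. Thus $|ds/d\theta|=s\sin\theta/q$ and
\[
p(\ell)=\frac{\pi s^2\sin\theta}{2rq}\le\frac{\pi(r+1)^2}{2r\sqrt{r^2-1}},
\]
which gives (ii). If $\theta>\pi/2$, then $s\le q\le r$, so $p\le\pi/2$. Disks with $r\le1$ produce no such arcs, and a general $p$ is a mixture over $r$. This proves the last claim in~(i). The first claim follows by computing $\E f(0)$ from the arcs, and the second from $r^2-(r-1)_+^2\le2r$.

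For (iii), change variables from $r$ to $\theta$ at fixed $s$, using $r\,dr=s\sin\theta\,d\theta$. If $r<\eps$, then $\sin\theta<\eps$ and $|s-1|<\eps$. For the indicator of $(0,\eps)$ we have $\alpha=4\pi\eps^3/3$, and so $p\le3\pi(1+\eps)^2/\eps\le22/\eps$. \qed

\begin{Definition}
A field is \emph{regular} if $\kappa>0$ and $p\in L^2$.
\end{Definition}

By Lemma~\ref{l-lengths}, an atom at any $r>1$ is regular. So is any field with a bounded density that is compactly supported in $(0,\infty)$ and has some mass above~1.

\section{Improved bounds on the number of landmarks}\label{s-bounds}

Suppose the ranges are known to be at most $R$. If $R\le1$, then $n=a$ and there is nothing to estimate. We therefore fix $R\in(1,\infty]$, where $R=\infty$ means no restriction, and define
\begin{equation}\label{e-bounds}
c:=\Big(1-\frac1R\Big)^2,\qquad n_-(a,b):=a+\frac{(b-a/4)_+^2}{b},\qquad n_+(a,b):=a+cb,
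\end{equation}
with $n_-(a,0):=a$. As usual, $O_P(x)$ denotes a random quantity whose ratio to $x$ is bounded in probability.

\begin{Lemma}\label{l-lln}
Along any sequence of fields with $N\to\infty$, the differences $a-\alpha$, $b-\beta$, $\max f-\beta$ and $n-N$ are $O_P(\sqrt N)$.
\end{Lemma}

\textbf{Proof.} The variables $a$, $f(0)$ and $n$ are Poisson with means at most $N$. Away from the discontinuities, $f-f(0)=a(F_U-F_D)$, where $F_U$ and $F_D$ are the empirical distribution functions of $U$ and $D$. Given $a$, each of these sets is a uniform sample. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\sup|f-f(0)|=O_P(\sqrt N)$. \qed

\begin{Proposition}\label{p-bounds}
Along any sequence of fields with ranges at most $R$ and $N\to\infty$,
\[
n_-(a,b)-O_P(\sqrt N)\le n\le n_+(a,b)+O_P(\sqrt N).
\]
Moreover, $n_+(a,b)\le\frac4{4-c}\,n_-(a,b)$ for all $a,b\ge0$, with equality when $4b/a=2/(2-c)$.
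\end{Proposition}

\textbf{Proof.} By the Cauchy--Schwarz inequality, $\beta-\alpha/4=\pi\int r(r-1)\,d\nu\le\sqrt{\beta\kappa}$. Also, $(r-1)_+^2\le cr^2$ for $r\le R$. Therefore
\begin{equation}\label{e-meanbounds}
n_-(\alpha,\beta)\le N\le n_+(\alpha,\beta).
\end{equation}
The partial derivatives of $n_\pm$ lie in $[0,1]$, so the first claim follows from Lemma~\ref{l-lln}. For the second, note that $z_+^2/b\ge cz-c^2b/4$, with equality at $z=cb/2$. Taking $z=b-a/4$ gives $n_-\ge(1-c/4)(a+cb)$. \qed

Thus the interval $[n_-,n_+]$, widened by $(a+b)^{2/3}$ on each side, contains $n$ with probability tending to~1. For $R=\infty$ the ratio of its endpoints is asymptotically at most $4/3$.

\begin{Example}
Let $\nu$ be an atom of mass $\lambda/\pi$ at $r=4$, with $\lambda$ large, and take $R=\infty$. To first order, $a=b=16\lambda$. Then \eqref{e-KL} places $n$ in $[16\lambda,32\lambda]$, while Proposition~\ref{p-bounds} places it in $[25\lambda,32\lambda]$. For an atom at $r=2$ the two intervals are $[8\lambda,12\lambda]$ and $[9\lambda,12\lambda]$. This is the case in which the ratio $4/3$ is attained.
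\end{Example}

\begin{Remark}
The new lower bound can exclude almost all robust decompositions. Consider $\lambda\nu$ with $\beta>\alpha$ and $\lambda\to\infty$. With probability tending to~1 we have $b>a$, and then each of the $a!$ pairings of $U$ with $D$ gives a robust decomposition. If its arcs have lengths $\ell_i'$, it uses $a+\int f-\sum\ell_i'$ signals. For a fixed permutation $\phi$, the length of $[u_i,d_{\phi(i)}]$ is uniform unless $\phi(i)=i$, and is independent of all but two of the other lengths. Averaging over $\phi$ gives $\E(\sum\ell_i'-a/2)^2=O(\lambda)$. So, with probability tending to~1, all but a vanishing fraction of the decompositions use $b+a/2+o(\lambda)$ signals. This falls short of $n_-=b+a/2+a^2/(16b)$ by an amount of order $\lambda$.
\end{Remark}

\section{Unmatched boundary points}\label{s-endpoints}

The bounds~\eqref{e-bounds} use only two numbers. To see what else the data contain, we condition on $a$ throughout this section and let $a\to\infty$. Let $Q_p$ be the law of $(U,D)$ when the lengths have density $p$, which may now be any probability density on $(0,1)$. Let $Q$ be this law for the uniform density, under which all $2a$ points are independent. Then
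\[
L_p:=\frac{dQ_p}{dQ}=\frac1{a!}\sum_{\phi}\prod_{i=1}^a p(d_{\phi(i)}-u_i),
\]
where $\phi$ runs over all permutations. Put $\hat p(k):=\int e(k\ell)p(\ell)\,d\ell$ and, for $k\ge1$,
\[
X_k:=\frac1{\sqrt a}\sum_i e(ku_i),\quad Y_k:=\frac1{\sqrt a}\sum_i e(kd_i),\quad Z_k:=\frac{X_k-Y_k}{\sqrt2},\quad W_k:=\frac{X_k+Y_k}{\sqrt2}.
\]
Let $x_1<\dots<x_{2a}$ be the points of $U\cup D$ in $[0,1)$, and let $\sigma_j=\pm1$ be the jump of $f$ at $x_j$. The analogue of $Z_k$ that ignores positions is
\[
\tilde Z_k:=\frac1{\sqrt{2a}}\sum_{j=1}^{2a}\sigma_j\,e\Big(\frac{kj}{2a}\Big).
\]
Its modulus is unchanged by cyclic shifts of the word $\sigma$, and so is a function of $\seq(f)$.

Let $\gamma_p$ be the law under which the pairs $(X_k,Y_k)$, $k\ge1$, are independent circularly symmetric complex Gaussian vectors with unit variances and $\E\,Y_k\overline{X_k}=\hat p(k)$. We write $\gamma$ for this law when $p$ is uniform. Under $\gamma_p$ the $Z_k$ are independent, with variances
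\begin{equation}\label{e-vk}
v_k:=1-\re\hat p(k).
\end{equation}

\begin{Lemma}\label{l-clt}
Under $Q_p$, the finite-dimensional laws of $(X,Y)$ converge to those of $\gamma_p$, and $\tilde Z_k-Z_k\to0$ in probability for each $k$. The same holds, with the limiting correlations, if $p$ varies with $a$ and each $\hat p(k)$ converges.
\end{Lemma}

\textbf{Proof.} The first claim is the central limit theorem for bounded independent vectors. The covariances are as stated because $u_i$ is uniform and independent of $\ell_i$. For the second claim put $G:=\sqrt{a/2}\,(F_U-F_D)$. Integration by parts gives
\[
Z_k=-2\pi ik\int_0^1G(x)e(kx)\,dx,\qquad \tilde Z_k=-2\pi ik\int_0^1G(x_{\lfloor2ax\rfloor})e(kx)\,dx,
\]
where $x_0:=0$. By the Glivenko--Cantelli theorem for $U$ and for $D$, $\sup_x|x_{\lfloor2ax\rfloor}-x|\to0$ in probability. Furthermore, $\sqrt2\,G$ is the difference of two uniform empirical processes, each of which is asymptotically equicontinuous~\cite[Chapter~19]{vdV}. Both facts use only the separate laws of $U$ and $D$, which do not depend on $p$. \qed

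The next estimate is responsible for the sharp dependence on the error probability in Section~\ref{s-error}. Its proof uses sums of level sets, a device due to Hal\'asz~\cite{Hal}.

\begin{Lemma}\label{l-det}
If $p\in L^2$, then $\Delta(p):=\prod_{k\ge1}(1-|\hat p(k)|^2)\ge\exp(-5\|p\|_2^2)$.
\end{Lemma}

\textbf{Proof.} Put $t_k:=1-|\hat p(k)|^2$ and $\Lambda_t:=\{k\in\Z:t_k\le t\}$. By Parseval's identity, $\#\Lambda_{1/2}\le2\|p\|_2^2$. If $\ell,\ell'$ are independent with density $p$, then $2t_k=\E|1-e(k(\ell-\ell'))|^2$, so $\sqrt{t_k}$ is subadditive in $k$. For $t\le1/2$ and $j:=\lfloor(2t)^{-1/2}\rfloor$, the $j$-fold sumset of $\Lambda_t$ therefore lies in $\Lambda_{1/2}$. This sumset has at least $j(\#\Lambda_t-1)$ elements, whence $\#\Lambda_t-1\le4\sqrt{2t}\,\|p\|_2^2$. Splitting the following integral at $1/2$, we obtain
\[
-2\log\Delta(p)=\int_0^1(\#\Lambda_t-1)\frac{dt}t\le8\|p\|_2^2+2\sum_{k\ne0}|\hat p(k)|^2\le10\|p\|_2^2 ,
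\]
as claimed. \qed

We now use the second moment formula for broken samples (\cite{BH}; see \cite[Theorem~1 and Remark~1]{JWX}). It says that $\E_QL_p^2$ is the coefficient of $z^a$ in $\prod_k(1-zs_k^2)^{-1}$, where the $s_k$ are the singular values of the square-integrable kernel $p(y-x)$. These are the numbers $|\hat p(k)|$, $k\in\Z$. Since $\hat p(0)=1$, it follows that
\begin{equation}\label{e-second}
\E_QL_p^2\le\Delta(p)^{-2}.
\end{equation}
The next lemma is a convenient form of the Gaussian approximation of $L_p$ (compare~\cite{HLP,JWX}). We prove it by matching second moments, in the manner of~\cite{Jan}. By a \emph{test function} we mean a bounded Lipschitz real function of finitely many of the pairs $(X_k,Y_k)$. Test functions are dense in $L^2(\gamma)$.

\begin{Lemma}\label{l-lr}
If $p\in L^2$, then $\gamma_p$ has an almost surely positive density $\Phi_p\in L^2(\gamma)$, and for every test function $g$,
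\[
\limsup_{a\to\infty}\|L_p-g(X,Y)\|_{L^2(Q)}\le\|\Phi_p-g\|_{L^2(\gamma)} .
\]
\end{Lemma}

\textbf{Proof.} A Gaussian integration shows that the density of the $k$th pair under $\gamma_p$, relative to $\gamma$, has second moment $(1-|\hat p(k)|^2)^{-2}$. The partial products of these densities form a martingale, which is bounded in $L^2$ by Lemma~\ref{l-det}. Its limit $\Phi_p$ has $\|\Phi_p\|^2=\Delta(p)^{-2}$ and is positive by Kakutani's dichotomy. By Lemma~\ref{l-clt}, $\E_Q[L_pg]\to\langle\Phi_p,g\rangle$ and $\E_Qg^2\to\|g\|^2$. It remains to expand the square and apply~\eqref{e-second}. \qed

Two sequences of laws are \emph{mutually contiguous} if the same sequences of events have probability tending to~0 under both. The \emph{overlap} of two laws is 1 minus their total variation distance. It equals the largest probability with which samples from them can be made to coincide. By Le Cam's inequality, it is at least half the square of the affinity $\int\sqrt{dP_1\,dP_2}$.

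\begin{Corollary}\label{c-endpoints}
Let $p_1,p_2\in L^2$ be fixed, and let $a\to\infty$.
\begin{itemize}
\item[(i)] $Q_{p_1}$ and $Q_{p_2}$ are mutually contiguous.
\item[(ii)] Their overlap is at least $\frac12\Delta(p_1)\Delta(p_2)-o(1)$.
\item[(iii)] If $\re\hat p_1=\re\hat p_2$, then the total variation distance between the two laws of $\sigma$ tends to~0.
\end{itemize}
\end{Corollary}

\textbf{Proof.} Write $L_j,\Phi_j$ for $L_{p_j},\Phi_{p_j}$. By Lemmas~\ref{l-clt} and~\ref{l-lr}, the pair $(L_1,L_2)$ is bounded in $L^2(Q)$ and converges in law to the positive pair $(\Phi_1,\Phi_2)$. Hence $Q_{p_j}(A)\to0$ if and only if $Q(A)\to0$, which gives (i).

The overlap $\E_Q\min(L_1,L_2)$ converges to that of $\gamma_{p_1}$ and $\gamma_{p_2}$. If $\Sigma_1,\Sigma_2$ are the two covariance matrices of the $k$th pair, its affinity is $\sqrt{\det\Sigma_1\det\Sigma_2}/\det\frac12(\Sigma_1+\Sigma_2)$. The denominator is at most~1, and $\det\Sigma_j=1-|\hat p_j(k)|^2$. Multiplying over $k$ gives (ii).

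For (iii), the density of the law of $\sigma$ under $Q_{p_j}$, relative to its law under $Q$, is $\E_Q[L_j\mid\sigma]$. Fix $\eta>0$ and test functions $g_j$ with $\|\Phi_j-g_j\|\le\eta$. We use the coordinates $(Z,W)$, which are independent under $\gamma$, and let a bar denote integration over $W$. By~\eqref{e-vk} and the hypothesis, $\bar\Phi_1=\bar\Phi_2$. Thus $\|\bar g_1-\bar g_2\|_{L^1(\gamma)}\le2\eta$.

By Lemmas~\ref{l-clt} and~\ref{l-lr}, replacing $L_j$ with $g_j(\tilde Z,W)$ costs at most $\eta+o(1)$ in $L^1(Q)$. Under $Q$ the word $\sigma$ is independent of the set $U\cup D$, and hence of $W$. Since weak convergence is uniform over bounded Lipschitz classes,
\[
\E_Q[g_j(\tilde Z,W)\mid\sigma]=\bar g_j(\tilde Z)+o(1)\qquad\text{uniformly in }\sigma .
\]
Finally, $\E_Q|\bar g_1(\tilde Z)-\bar g_2(\tilde Z)|\to\|\bar g_1-\bar g_2\|_{L^1(\gamma)}$. The two densities are therefore within $4\eta+o(1)$ of each other in $L^1$, and $\eta$ was arbitrary. \qed

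\section{Optimality of the bounds}\label{s-optimal}

By Lemma~\ref{l-lln}, two fields with different $(\alpha,\beta)$ can be told apart at high intensity. We now show that, among regular fields, no other difference can be detected with vanishing error.

\begin{Proposition}\label{p-contiguous}
Let $\nu_1,\nu_2$ be regular fields with the same $\alpha$ and the same $\beta$, and let $P_j$ be the law of $f$ for the field $\lambda\nu_j$. As $\lambda\to\infty$, the laws $P_1$ and $P_2$ are mutually contiguous, and their overlap is at least
\begin{equation}\label{e-overlap}
\frac{\sqrt{\kappa_1\kappa_2}}{\kappa_1+\kappa_2}\cdot\frac\omega2\Big(\frac\omega8\Big)^{4\alpha/(\kappa_1+\kappa_2)}-o(1),\qquad \omega:=\tfrac12\Delta(p_1)\Delta(p_2).
\end{equation}
\end{Proposition}

\textbf{Proof.} The number $a$ has the same law for both fields and tends to infinity in probability. Hence parts (i) and (ii) of Corollary~\ref{c-endpoints} also hold for the unconditional laws of $(U,D)$. We have to account for $f(0)$. Let $J$ be the number of arcs containing the point $0$, minus its mean. This is a centered Poisson variable of variance at most $\lambda\alpha$. For the $j$th field,
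\[
f(0)=\lambda\beta+J+(n_0-\lambda\kappa_j),
\]
where $n_0$ is Poisson with mean $\lambda\kappa_j$ and is independent of $(U,D,J)$.

To prove contiguity, fix $M>0$ and let $\mathcal G$ be the set of $(U,D)$ for which $|J|\le M\sqrt\lambda$ has conditional probability at least $1/2$ in the second field. By Chebyshev's inequality, $P_2(\mathcal G^c)\le2\alpha/M^2$. By Stirling's formula there are constants $C,c_M>0$ such that, for large $\lambda$,
\[
P_1(f(0)=y\mid U,D)\le C/\sqrt\lambda,\qquad P_2(f(0)=y\mid U,D)\ge c_M/\sqrt\lambda
\]
whenever $(U,D)\in\mathcal G$ and $y$ is an integer with $|y-\lambda\beta|\le M\sqrt\lambda$. Suppose that $P_2(A)\to0$. Then $P_2(A\mid U,D)\to0$ in probability under $P_2$, and hence under $P_1$ by the contiguity of the laws of $(U,D)$. The last display yields
\[
\limsup P_1(A)\le\limsup P_1\big(|f(0)-\lambda\beta|>M\sqrt\lambda\big)+\limsup P_1(\mathcal G^c).
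\]
The first term on the right is at most $\beta/M^2$. The second tends to~0 as $M\to\infty$, again by the contiguity of the laws of $(U,D)$. So $P_1(A)\to0$, and the converse is symmetric.

To prove~\eqref{e-overlap}, couple the two collections of arcs so that $(U,D)$ coincide with probability at least $\omega-o(1)$. Define $t>0$ by $e^{-t^2/2}=\omega/8$. By the central limit theorem, $|J|>t\sqrt{\lambda\alpha}$ has probability at most $\omega/4+o(1)$ in each field. So with probability at least $\omega/2-o(1)$, the sets coincide and $h:=(J_1-J_2)/\sqrt\lambda$ satisfies $|h|\le2t\sqrt\alpha$. Condition on such a pair of collections. By the local limit theorem for $n_0$, the squared affinity of the two conditional laws of $f(0)$ is
\[
\frac{2\sqrt{\kappa_1\kappa_2}}{\kappa_1+\kappa_2}\exp\Big(-\frac{h^2}{2(\kappa_1+\kappa_2)}\Big)+o(1),
\]
uniformly in such $h$. We can couple the two copies of $n_0$ so that the values $f(0)$ agree with conditional probability at least half of this. Since $h^2\le8\alpha\log(8/\omega)$, we obtain~\eqref{e-overlap}. \qed

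We can now state the main result. The rules in it may use the exact positions of all discontinuities.

\begin{Proposition}\label{p-optimal}
Fix $R\in(1,\infty]$. Let $\hat n_-,\hat n_+$ be nonnegative measurable functions of $f$. Suppose that for every field $\nu$ with ranges at most $R$, we have $\PP(\hat n_-\le n\le\hat n_+)\to1$ under $\lambda\nu$ as $\lambda\to\infty$. Then for every regular field $\nu$ with ranges at most $R$ and every $\eta>0$,
\[
\hat n_-\le(1+\eta)\,n_-(a,b)\qquad\text{and}\qquad\hat n_+\ge(1-\eta)\,n_+(a,b)
\]
with probability tending to~1 under $\lambda\nu$.
\end{Proposition}

\textbf{Proof.} We first show that each bound in~\eqref{e-meanbounds} is approached by regular fields with ranges at most $R$ and with the same $\alpha,\beta$ as $\nu$. The probability measure $\tilde\nu(dr):=4\pi r\,\nu(dr)/\alpha$ has mean $x:=4\beta/\alpha\le R$, and
\[
N=\alpha+\frac\alpha4\int\frac{(r-1)_+^2}{r}\,d\tilde\nu .
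\]
If $x=R$, then $\nu$ is an atom at $R$ and attains both bounds itself. Suppose that $x<R$. We may replace $\tilde\nu$ with any law of mean $x$ that is compactly supported in $(0,R)$, without changing $\alpha$ or $\beta$. The atom at $x$ gives $N=n_-(\alpha,\beta)$. A law of mean $x$ on two points $r'<x<r''$ gives $N\to\alpha+\alpha cx/4=n_+(\alpha,\beta)$ as $r'\to0$ and $r''\to R$. Mix a small amount of the second law into the first, so that $\kappa>0$, and then spread each atom uniformly over a short interval centered at it. This preserves the mean and changes $N$ arbitrarily little. The resulting fields are regular.

Let $\nu'$ be such a field with $N'<(1+\eta)n_-(\alpha,\beta)$. By the hypothesis and Lemma~\ref{l-lln}, under $\lambda\nu'$ we have $\hat n_-\le n\le(1+\eta)n_-(a,b)$ with probability tending to~1. The event $\{\hat n_-\le(1+\eta)n_-(a,b)\}$ depends only on $f$. By Proposition~\ref{p-contiguous}, its probability also tends to~1 under $\lambda\nu$. The argument for $\hat n_+$ is the same. \qed

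The number $2/(2-c)$ lies in $(1,R)$. An atom there is a regular field with $4\beta/\alpha=2/(2-c)$, which is the case of equality in Proposition~\ref{p-bounds}. This gives the following conclusion.

\begin{Corollary}\label{c-ratio}
Among the rules in Proposition~\ref{p-optimal}, the smallest asymptotic ratio $\hat n_+/\hat n_-$ that can be guaranteed for all fields with ranges at most $R$ is
\[
\frac{4}{4-(1-1/R)^2}.
\]
For unrestricted ranges it is $4/3$. It is attained by a rule that uses only $\seq(f)$.
\end{Corollary}

\begin{Remark}
The gain over the factor 2 is due to translation invariance. The proof of Proposition~\ref{p-contiguous} uses only $\alpha$, $\kappa$, $p$ and the relation $\beta=\kappa+\alpha\mu$. Every arc is cut out by some disk, so any such parameters arise from a rotation-invariant Poisson process of disks. Take $\alpha=\beta=1$, and let $p$ be uniform on $(0,\eps)$ or on $(1-\eps,1)$. The laws of $f$ are mutually contiguous, while $N=2-\eps/2$ and $N=1+\eps/2$, respectively. For this wider class the factor 2 in~\eqref{e-KL} cannot be reduced.
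\end{Remark}

\section{Allowing a fixed probability of error}\label{s-error}

Corollary~\ref{c-ratio} concerns rules whose error probability vanishes. We now ask how much an agent gains by accepting a fixed risk. From here on the ranges are unrestricted.

\begin{Definition}
For $0<\delta\le1/2$, let $\rho_{\rm seq}(\delta)$ be the infimum of all $\rho\ge1$ for which some function $\hat n$ of $\seq(f)$ satisfies $\limsup\PP(n\notin[\hat n,\rho\hat n])\le\delta$ along every sequence of fields with $N\to\infty$. Define $\rho_{\rm pos}(\delta)$ in the same way, with $\hat n$ any measurable function of $f$.
\end{Definition}

Since $N=\alpha+\beta-\alpha\mu$, the upper end of our interval is approached only when the arcs are few or short. By~\eqref{e-vk}, short arcs suppress the low frequencies of the word $\sigma$. The following procedure tests for this.

\textbf{Procedure 1}
\begin{enumerate}
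\item Set $K:=\lceil320\log(1/\delta)\rceil$ and $\eps:=1/(5000K)$.
\item From $\seq(f)$ compute $a$, $b$ and $T:=\sum_{k=1}^K|\tilde Z_k|^2$, with $T:=0$ if $a=0$.
\item If $2a\ge b$ and $T>K/40$, output $\hat n:=\frac34(1-\eps/4)(a+b)$. Otherwise output $\hat n:=0.79(a+b)$.
\end{enumerate}

\begin{Proposition}\label{p-delta}
There are absolute constants $C_1,C_2>0$ such that, for $0<\delta\le1/2$,
\[
\frac43-\frac{C_1}{\log(1/\delta)}\le\rho_{\rm pos}(\delta)\le\rho_{\rm seq}(\delta)\le\frac43-\frac{C_2}{\log(1/\delta)} .
\]
\end{Proposition}

\textbf{Proof.} The middle inequality is immediate.

\noindent(lower bound) Let $\nu_2$ be the unit atom at $r=2$, so that $\alpha=8\pi$, $\beta=4\pi$, $\kappa_2=\pi$ and $N_2=9\pi$. For $0<\eta\le1/2$, let $\nu_1$ consist of the density $6(1-\eta)\eta^{-3}r$ on $(0,\eta)$ and an atom of mass $2\eta/r_0$ at $r_0:=2/\eta-\frac34(1-\eta)>2$. Then $\int r\,d\nu_1=2$ and $\int r^2\,d\nu_1=4$, so the two fields share $\alpha$ and $\beta$. Moreover,
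\[
4\pi\ge\kappa_1\ge2\pi\eta(r_0-2)\ge\pi(4-6\eta)\ge\pi,\qquad N_1/N_2\ge\tfrac43-\tfrac23\eta .
\]
By Lemma~\ref{l-lengths}, $\|p_1\|_2^2\le\sup p_1\le25/\eta$ and $\|p_2\|_2^2\le5$. By Lemma~\ref{l-det} and~\eqref{e-overlap}, the fields $\lambda\nu_1$ and $\lambda\nu_2$ can be coupled to produce the same $f$ with probability at least $e^{-C/\eta}-o(1)$, where $C$ is absolute.

If $\rho<\frac43-\frac23\eta$, the ratio of the two landmark numbers exceeds $\rho$ with probability tending to~1. No interval $[\hat n,\rho\hat n]$ then contains both, so the two error probabilities sum to at least $e^{-C/\eta}-o(1)$. For small $\delta$ take $\eta=C/\log(1/(3\delta))$. The sum is then at least $3\delta-o(1)$, and hence $\rho_{\rm pos}(\delta)\ge\frac43-\frac23\eta$. The remaining $\delta$ are covered by enlarging $C_1$, since $\rho_{\rm pos}\ge1$.

\noindent(upper bound) We show that Procedure~1 works with $\rho=\frac43(1-\eps/2)$. Take a sequence of fields with $N\to\infty$ and put $S:=\alpha+\beta$. Then $\frac34S\le N\le S$ and $S-N=\alpha\mu$. Passing to a subsequence, we may assume that each $\hat p(k)$ converges and that the same one of the cases below applies throughout. By Lemma~\ref{l-lln}, with probability tending to~1 the first output is correct if $N\le(1-\eps)S$, and the second is correct if $N\ge0.8S$. This leaves two cases. When $\alpha\to\infty$, Lemma~\ref{l-clt} shows that $T$ converges in law to $\sum_{k\le K}v_k\zeta_k$. Here $v_k\in[0,2]$ are the limits of~\eqref{e-vk}, and the $\zeta_k$ are independent standard exponential variables.

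Suppose first that $N<0.8S$, that is, $\alpha\mu>S/5$. Then $\mu>1/5$. Since $\mu\le1/2$, we also have $\alpha>2S/5$, so $2a\ge b$ with probability tending to~1. Let $I:=[\frac1{30},\frac{29}{30}]$. Lemma~\ref{l-lengths}(i) gives $\mu\le\frac1{30}+\PP(\ell\in I)+\frac2{30}$, so $\PP(\ell\in I)\ge1/10$. For $\ell\in I$,
\[
\Big|\sum_{k=1}^K\cos2\pi k\ell\Big|\le\frac1{\sin\pi\ell}\le15\le\frac K2 .
\]
Hence $\sum v_k\ge K/20$. Since $\log(1+v/4)\ge3v/16$ on $[0,2]$, the exponential Markov inequality gives
\[
\limsup\PP(T\le K/40)\le e^{K/160}\prod_{k\le K}(1+v_k/4)^{-1}\le e^{-K/320}\le\delta .
\]
So the first output is chosen with probability at least $1-\delta-o(1)$.

Suppose next that $N>(1-\eps)S$, that is, $\alpha\mu<\eps S$. If $\alpha<S/4$, then $2a<b$ with probability tending to~1. Otherwise $\mu<4\eps$, so $v_k\le8\pi K\eps<1/160$ for $k\le K$, and
\[
\limsup\PP(T>K/40)\le\PP\Big(\sum_{k\le K}\zeta_k\ge4K\Big)\le2^Ke^{-2K}\le\delta .
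\]
In both situations the second output is chosen with probability at least $1-\delta-o(1)$. \qed

\section{Fields with indistinguishable sequence representations}\label{s-twins}

The fields in the last proof produce the same data with a probability that does not vanish, but may be small. We finish with a construction in which the sequence representations agree with probability tending to~1. By Corollary~\ref{c-endpoints}(iii), we should look for different fields with the same $\re\hat p$.

\begin{Lemma}\label{l-abel}
The function $A(t):=\int(r^2-t)_+^{1/2}\,\nu(dr)$, $0\le t\le1$, determines $\alpha$ and $\re\hat p$.
\end{Lemma}

\textbf{Proof.} We have $\alpha=4\pi A(0)$. Let $V(x)$ be the mean number of disks that contain the point $0\in\R/\Z$ but not the point $x\in(0,1)$. These points are at distance $h=2\sin\pi x$. The centers of such disks of radius $r$ fill an area $2\int_0^h(r^2-s^2/4)_+^{1/2}ds$. Thus $V(x)=2\int_0^hA(s^2/4)\,ds$, and $A$ determines $V$. In terms of arcs,
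\[
V(x)=\alpha\,\E\int_{\R/\Z}\mathbf 1_{[0,\ell]}(y)\big(1-\mathbf 1_{[0,\ell]}(y+x)\big)\,dy .
\]
For $k\ne0$, the $k$th Fourier coefficient of this function is $-\alpha(1-\re\hat p(k))/(2\pi^2k^2)$. \qed

The function $A$ on $[0,1]$ does not determine $\nu$. This is an instance of the familiar non-uniqueness in the interior problem of tomography~\cite[Chapter~VI]{Nat}. We need a pair of positive measures exhibiting it.

\begin{Example}\label{x-twins}
Put $r_1:=5/4$ and $r_2:=41/9$, so that $(r_j^2-1)^{-1/2}$ equals $4/3$ and $9/40$, respectively. Let $\nu_1$ be an atom of mass $4/3$ at $r_1$. Let $\nu_2$ consist of an atom of mass $9/40$ at $r_2$ and the density $r\,w(r)$ on $(0,1)$, where
\[
w(r):=\frac{2}{\pi\sqrt{1-r^2}}\Big(\frac1{r_1^2-r^2}-\frac1{r_2^2-r^2}\Big)>0 .
\]
For $0\le t<1<x$, writing $y-t=(x-t)-(x-y)$ gives
\[
\frac1\pi\int_t^1\sqrt{\frac{y-t}{1-y}}\,\frac{dy}{x-y}=\frac{x-t}{\pi}\int_t^1\frac{dy}{(x-y)\sqrt{(y-t)(1-y)}}-1=\sqrt{\frac{x-t}{x-1}}-1 .
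\]
Applying this with $y=r^2$ and $x=r_1^2,r_2^2$, we find that both fields have $A(t)=\sqrt{(r_1^2-t)/(r_1^2-1)}$. By Lemma~\ref{l-abel}, they share $\re\hat p$ and $\alpha=20\pi/3$.

Both length densities are bounded. For the atoms this is Lemma~\ref{l-lengths}(ii). For the density part we use Lemma~\ref{l-lengths}(iii), where now $1-r^2=s(2\cos\theta-s)$, $s\le2$, and $\int_0^{2\cos\theta}(s(2\cos\theta-s))^{-1/2}ds=\pi$.

The remaining parameters are $\beta_1=25\pi/12$, $\kappa_1=\pi/12$, $\kappa_2=128\pi/45$ and, after the substitution $r^2=1-z^2$,
\[
\beta_2=\frac{1681\pi}{360}+\frac{25}{6}\arctan\frac43-\frac{1681}{180}\arctan\frac9{40}=16.466\ldots>\beta_1 .
\]
\end{Example}

The two fields still give different levels of $f$. We correct this with very large disks, whose intensity we also randomize slightly. For $\lambda>1$ and $\xi\in[0,1]$, let $\nu_j^{\lambda,\xi}$ be $\lambda\nu_j$ plus an atom at $r=\lambda^2$. The mass of this atom is chosen so that it contributes, on average,
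\[
\lambda(\beta_2-\beta_j)+\xi\lambda^{3/4}
\]
covering disks. In \emph{environment} $j$, we draw $\xi$ uniformly from $[0,1]$, keep it hidden from the agent, and generate landmarks from the field $\nu_j^{\lambda,\xi}$.

\begin{Proposition}\label{p-twins}
As $\lambda\to\infty$, the total variation distance between the laws of $\seq(f)$ in the two environments tends to~0, while the ratio of their landmark numbers tends in probability to $1.0417\ldots$. Consequently, $\rho_{\rm seq}(\delta)>1.04$ for every $\delta<1/2$.
\end{Proposition}

\textbf{Proof.} By~\eqref{e-means}, the added disks cut out $O(1/\lambda)$ arcs on average. We may discard these arcs at a cost of $o(1)$ in total variation. Then $a$ has the same law in both environments. By Example~\ref{x-twins} and Corollary~\ref{c-endpoints}(iii), the two laws of $\sigma$ are at distance $o(1)$.

Let $n'$ be the number of added covering disks, and put $B:=\lambda(\beta_2-\beta_j)$ and $H:=\lambda^{3/4}$. For each integer $y\ge0$,
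\[
\PP(n'=y)=\frac1H\int_B^{B+H}\frac{e^{-s}s^y}{y!}\,ds\le\frac1H .
\]
Since $\sqrt{B+H}=o(H)$, we also have $\PP(B\le n'\le B+H)\to1$. So the law of $n'$ is within $o(1)$ of the uniform law on the integers in $[B,B+H]$. The other disks are independent of $n'$ and contribute $\lambda\beta_j+O_P(\sqrt\lambda)$ to $f(0)$. A shift by $o(H)$ changes this uniform law by $o(1)$. Hence, in both environments, the law of $(\sigma,f(0))$ is within $o(1)$ of that of $\sigma$ paired with an independent uniform integer in $[\lambda\beta_2,\lambda\beta_2+H]$. As $(\sigma,f(0))$ determines $\seq(f)$, the first claim follows.

The limits in probability of $n/\lambda$ in the two environments are
\[
\alpha+\kappa_1+\beta_2-\beta_1=\frac{14\pi}3+\beta_2=31.127\ldots\qquad\text{and}\qquad\alpha+\kappa_2=\frac{428\pi}{45}=29.880\ldots,
\]
and their ratio is $1.0417\ldots$. Suppose that a function of $\seq(f)$ achieves a smaller ratio $\rho$ with error probability $\delta$. Its guarantee holds along every sequence of fields, hence uniformly in $\xi$, and hence in both environments. Couple the environments so that $\seq(f)$ agrees with probability tending to~1. With probability tending to~1 the rule then fails in at least one of them, so $2\delta\ge1$. \qed

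No fixed number of independent repetitions, each with its own $\xi$, lets the agent separate these environments from $\seq(f)$ as $\lambda\to\infty$. Positions do help. The mean arc lengths of $\nu_1$ and $\nu_2$ are $0.3$ and $0.359\ldots$, so $\hat p_1(k)\ne\hat p_2(k)$ for some $k$. Under $Q_p$ the statistic $Y_k\overline{X_k}$ has mean $\hat p(k)$ and bounded variance. Its average over a large fixed number of repetitions therefore identifies the environment with high probability.

We do not claim that the constant $1.04$ is optimal. For a fixed $\delta<1/2$, Propositions~\ref{p-delta} and~\ref{p-twins} show that $1.04<\rho_{\rm seq}(\delta)<4/3$, and the exact value remains open.

\end{document}
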